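# A Quasi-Polynomial Approximation Scheme for Scheduling Long Re-entrant Queueing Lines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Deep reinforcement learning (RL) supplies some of the best known scheduling policies for multiclass queueing networks. Gluzman [9], and then Dai and Gluzman [7], applied it to two families of networks from [4], in which $L$ stations form a line and the traffic sweeps the line three times. The experiments in [9] reach $L=7$, where the optimum is unknown and policies can only be compared with each other. Direct dynamic programming needs a number of states exponential in $L$. The question behind these experiments is whether near-optimal control of such a line must become exponentially harder as the line grows. We prove that it need not.

One line of earlier work replaces the network by a Brownian model [12]. Such models can now be solved numerically in dimension 50 [2], but their justification is a heavy-traffic limit for a fixed network. Fluid policies [4, 17] scale to larger networks. Their optimality guarantees concern large initial backlogs, not the steady state at a fixed load.

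A second line works with the Markov decision process (MDP) itself. Linear programming gives lower bounds [5], and approximate dynamic programming gives errors that depend on the chosen basis functions [8]. Natural policy gradient converges in a class of queueing MDPs when exact values are available in every state [10]. Zeroth-order methods reach stationary points within a parametric family [23]. None of these results gives arbitrary accuracy in subexponential time. For general closed networks, exact optimal control is EXP-complete [20].

A third line exploits network structure. Local policies perform well in networked MDPs under conditions that limit the interaction between neighbors [21, 24]. In a re-entrant line the interaction is strong: every job crosses every cut, and a small loss of throughput at one cut accumulates indefinitely. The approximation scheme for re-entrant flow shops in [22] concerns a finite set of jobs with unit processing times.

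Our main conclusions are the following.

1. For lines that the traffic sweeps a bounded number of times, with rates in a fixed range and loads bounded away from one, a policy within a factor $1+\varepsilon$ of the optimal long-run average number of jobs can be computed in time $\exp(O(\log^{13}L))$ (Theorem 1). The stations may all be different, and the comparison is with all policies for the same network. To our knowledge no subexponential bound was known, even for the two families in [9].
2. The policy is local. Groups of polylogarithmically many neighboring stations follow a common clock and exchange no information.
3. In every network with deterministic routes, the optimal cost over a polynomial horizon is Lipschitz in the rates, with a constant nearly linear in the number of classes (Theorem 2). Consequently, in the setting of Theorem 1 the rates need not be known: observing polylogarithmically many jobs per route is enough (Corollary 1).

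The constants are very large. The theorem is a statement about complexity, and the algorithm is not a practical substitute for RL.

Several ingredients have known origins. The recursive dissection with coarse boundary data follows Arora [1] and Mitchell [19]. The min-plus recursion for cumulative counts is classical [3]. Comparing with a slightly slower system is the resource augmentation of [13], which Theorem 2 allows us to remove. Lemma 2 is a version for controlled processes of product inequalities such as Maurey's [18]. The proof of Theorem 2 uses an entropy estimate of the kind familiar from hydrodynamic limits [11], together with the Rademacher–Menshov dyadic decomposition.

## 2 Control of multiclass queueing lines

We first describe the two motivating families and then the general model.

### 2.1 The extended six-class and re-entrant networks

Both networks have stations $1,\dots,L$ with three classes each. In the re-entrant network every job visits $1,\dots,L$ three times in succession. In the six-class network one type of job does so twice and a second type does so once. In [9] each arrival rate is $9/140$. The service rates are $1/8,1/2,1/4$ at odd stations and $1/6,1/7,1$ at even stations, so every load is $0.9$.

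### 2.2 General formulation

There are $L$ stations and $J$ classes. Class $j$ is served at station $s(j)$, and every station serves at least one class. The classes are partitioned into $R$ ordered *routes*. We write $r(j)$ for the route of $j$, and $j^-$, $j^+$ for its predecessor and successor. Jobs enter route $r$ as a Poisson process with rate $\lambda_r$. Class $j$ service times are exponential with rate $\mu_j$. The load of station $l$ is

$$\rho_l=\sum_{j:\,s(j)=l}\lambda_{r(j)}/\mu_j .$$

As in [7], service is preemptive and servers may idle.

We scale time so that all rates are at most $1/2$, and uniformize [16] with the constant $\nu=L+R$. At each epoch every station selects one of its classes or idles. Exactly one of the following then happens:

- a job arrives to route $r$, with probability $\lambda_r/\nu$;
- a selected class $j$ *ticks*, with probability $\mu_j/\nu$;
- nothing, with the remaining probability, which is at least $1/2$.

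A tick moves one job from $j$ to $j^+$, or out of the network, if buffer $j$ is nonempty. Otherwise it is a fictitious transition. Policies may observe all ticks. This adds no power, because a randomized policy can mark fictitious transitions by its own coin tosses.

Let $\xi_j(t)$ indicate a tick of $j$ in the transition from epoch $t-1$ to epoch $t$. Let $A_r(t)$ count arrivals to route $r$, and let $u_j(t)$ count class $j$ completions. With the convention $u_{j^-}=A_r$ for the first class of route $r$,

$$u_j(t+1)=\min\{u_j(t)+\xi_j(t+1),\;u_{j^-}(t)\}.\tag{2.1}$$

This recursion is monotone in all its arguments and commutes with adding a constant to all counts. The queue lengths are $x_j=u_{j^-}-u_j$, and $|x|=\sum_jx_j$. Starting from the empty network, define

$$\eta(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E_\pi\sum_{t<N}|x(t)|,\qquad \eta^*=\inf_\pi\eta(\pi),$$

where the infimum is over all randomized history-dependent policies. We also use the finite-horizon optimum

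$$c_T(\lambda,\mu)=\min_\pi\frac1T\,\mathbb E_\pi\sum_{t<T}|x(t)|.$$

**Definition 1.** A *pass* is a run of consecutive classes of one route whose stations are strictly increasing or strictly decreasing. A network is a *$B$-line* if its classes are partitioned into at most $B$ passes, all rates lie in $[1/B,1/4]$, and all loads are at most $1-1/B$.

Passes may skip stations, start and end anywhere, and run in opposite directions. A $B$-line has $R\le B$ and $J\le BL$.

## 3 Space-time decomposition approach for queueing network control

### 3.1 Approximation guarantee for the average cost objective

All constants in $O(\cdot)$ are absolute, and $B_0$ is a sufficiently large absolute constant. The proofs are in Section 6.

**Theorem 1.** *Let $B\ge B_0$ be a power of two. For every $B$-line with $L\ge B^{200}$ stations, Algorithm 1 uses*

$$\exp\big(O(B^{86}\log^{13}L)\big)$$

*arithmetic operations and returns a policy $\hat\pi$ and a number $\hat\eta$ such that*

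$$\eta(\hat\pi)\le(1+1/B)\,\eta^*,\qquad|\hat\eta-\eta^*|\le\eta^*/B.$$

*At every epoch, $\hat\pi$ divides the line into intervals of $O(B^{85}\log^{12}L)$ stations according to a fixed periodic timetable. The selections in an interval depend only on the time and on earlier ticks in that interval.*

A $B$-line is also a $B'$-line for every $B'>B$, so accuracy $\varepsilon$ is obtained by taking $B\ge1/\varepsilon$. For fixed $B$, the condition on $L$ excludes only networks of bounded dimension.

The algorithm naturally competes with a network whose arrivals are slightly faster and whose servers are slightly slower. The next theorem shows that this change has little effect on the optimum. It requires no line structure.

**Theorem 2.** *Consider any network of Section 2.2 with two rate vectors $(\lambda,\mu)$ and $(\lambda',\mu')$. Suppose that for both vectors all rates lie in $[1/\kappa,1/2]$ and all loads are at most $1-\delta$. If corresponding rates differ by factors of at most $e^{\theta}$, then for every $T\ge1$*

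$$|c_T(\lambda,\mu)-c_T(\lambda',\mu')|=O\big(\theta\,\kappa\,\delta^{-2}J\log^2(2J)\log(2T)\big).$$

### 3.2 The algorithm

For Theorem 1 we use the parameters in Table 1.

| Parameter | Value | Role |
|---|---|---|
| $\Lambda$ | the power of two in $[\log_2L,\,2\log_2L)$ | logarithmic factor |
| $\gamma$ | $B^{-7}\Lambda^{-3}$ | change in the rates |
| $H$ | the power of two in $[B^{30}\Lambda^3L,\,2B^{30}\Lambda^3L)$ | horizon in time units |
| $T$ | $\nu H$ | horizon in epochs |
| $d$ | $2\lceil L/B^5\rceil$ | tolerance at the ends of passes |
| $w$ | $B^{-37}\Lambda^{-4}$ | relative tolerance at cuts |
| $n$ | $B^{39}\Lambda^4$ | size of a label |
| $M$ | $B^{48}\Lambda^8$ | safety margin |
| $K$ | $4M/w$ | stations in a leaf |

Table 1: Parameters of the algorithm and its analysis.

Since $L\ge B^{200}$ and $B\ge B_0$, we have

$$T\le L^3,\qquad K\le H,\qquad M\le d,\qquad wH\le d,\qquad d^2/H\ge\sqrt L.\tag{3.1}$$

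The algorithm cuts the rectangle of stations and epochs into smaller rectangles. Adjacent rectangles agree in advance on coarse lower bounds for the cumulative counts along their common side.

**Definition 2.** A *label* is a finite sequence of integers in $[-H,H]$ made of at most $n$ constant runs.

A *task* has an interval $I$ of stations and a time interval $[a,b]$ with $0\le a<b\le T$. If a pass meets $I$, its classes in $I$ are consecutive and form a *segment*. For each segment the task specifies four labels:

- an initial label $v^{\rm in}$ and a final label $v^{\rm fin}$, indexed by the classes of the segment;
- a supply $f$ and a demand $g$, indexed by $a\le t<b$.

Given the ticks, the *virtual counts* start from $v_j(a)=v^{\rm in}_j$ and follow (2.1), with $v_{j^-}=f$ for the first class of a segment. The *margin* $F$ is the minimum, over all segments, of the numbers

$$v_{\rm last}(t)-g(t)\quad(a\le t<b)\qquad\text{and}\qquad v_j(b)-v_j^{\rm fin}\quad(j\text{ in the segment}).$$

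The task is *met* if $F\ge0$.

A task has at most $4B$ labels, so

$$\text{the number of tasks is }\exp(O(Bn\Lambda))=\exp(O(B^{40}\Lambda^5)).\tag{3.2}$$

A task can be *split* into two tasks in either of two ways.

- A *time split* divides $[a,b]$ into $[a,c]$ and $[c,b]$. Each segment receives a new label, which is the final label of the first task and the initial label of the second.
- A *station split* divides $I$ into two intervals. Each segment that meets both receives a new label, which is the demand of its upstream part and the supply of its downstream part.

All other labels are inherited by restriction. If both new tasks are met, then so is the original. Indeed, the original virtual counts agree with those of the earlier (or upstream) part, so they dominate the new label. By monotonicity of (2.1) they then dominate the virtual counts of the later (or downstream) part.

**Definition 3.** A *leaf* is a task with at most $K$ stations. It is *reliable* if some rule for its stations meets it with probability at least $1-T^{-6}$. A task is *certified* if it is a reliable leaf or can be split into two certified tasks.

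Tick probabilities inside a leaf do not depend on selections made outside it. A certified task decomposes into at most $LT\le T^2$ reliable leaves. Running their rules therefore meets the task with probability at least $1-T^{-4}$.

**Definition 4.** Put $\alpha_r=(1+\gamma)\lambda_r/\nu$. A *plan* consists of an integer period $S\in[T/2,T)$ and a certified task on all stations and on $[0,T]$, with zero initial labels, such that:

- (P1) the demand of each pass equals the supply of the next pass of the same route;
- (P2) the supply $f_r$ of the first pass of route $r$ satisfies $f_r(t)\le\alpha_rt$;
- (P3) $y_r(S)\le B^8L$, where $y_r(t)=(\alpha_rt-g_r(t))^+$ and $g_r$ is the demand of the last pass of route $r$.

The *value* of the plan is $S^{-1}\sum_{t<S}\sum_ry_r(t)$.

**Algorithm 1: Scheduling by certified tasks**

1. For each leaf, compute by backward induction on its virtual counts a rule that maximizes the probability of meeting it. Record whether it is reliable.
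2. Go through all tasks in increasing order of $|I|(b-a)$. Record which are certified, and a certifying split where one is needed.
3. Choose a plan of least value, and let $\hat\eta$ be that value.
4. Return the policy $\hat\pi$ that runs the leaf rules of this plan and restarts them every $S$ epochs.

The analysis has two parts, both under the hypotheses of Theorem 1.

**Proposition 1.** *There is a plan of value at most $c_T\big((1+\gamma)\lambda,\ \mu/(1+\gamma)\big)+O(L/B^3)$.*

**Proposition 2.** *The policy of any plan has long-run average cost at most the value of the plan plus $O(L/B^3)$.*

### 3.3 Unknown rates

One aim of [9] is to schedule without knowing the arrival and service rates. If the routes are known, pessimistic estimates suffice.

**Corollary 1.** *Suppose that the true rates $(\lambda,\mu)$ and estimates $(\hat\lambda,\hat\mu)$ both satisfy the hypotheses of Theorem 1, and that*

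$$\lambda\le\hat\lambda\le(1+\gamma)\lambda,\qquad\mu/(1+\gamma)\le\hat\mu\le\mu.\tag{3.3}$$

*Then the policy computed from the estimates can be run in the true network with cost at most $(1+1/B)\eta^*$. Estimates satisfying (3.3) with probability $1-\beta$ are obtained by following $O(B^{14}\log^6L\,\log(2J/\beta))$ jobs of each route through the network.*

## 4 Consequences for the extended networks

Divide all rates of Section 2.1 by four, which does not change the average number of jobs. Both families then have three passes, rates in $[1/64,1/4]$ and loads $0.9$. They are $B$-lines for every $B\ge64$, and Theorem 1 gives the following.

**Corollary 2.** *For the extended six-class and re-entrant networks, every fixed $\varepsilon>0$ and all sufficiently large $L$, a $(1+\varepsilon)$-optimal policy and the optimal cost to relative error $\varepsilon$ can be computed in time $\exp(C_\varepsilon\log^{13}L)$.*

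Taking $B$ of order $\log L$ gives an approximation ratio that tends to one, still in quasi-polynomial time. In the same way, the number of passes and $1/(1-\max_l\rho_l)$ may grow as powers of $\log L$.

For comparison, a constant factor is elementary here. Processor sharing has cost exactly $9L$ by the product-form formula [14], while Lemma 1 below gives $\eta^*\ge0.9L$.

## 5 Conclusion

Near-optimal scheduling of long re-entrant lines does not require exponential time, nor communication between distant stations. A timetable computed in advance can carry all the long-range coordination, and feedback is needed only within short intervals.

The policy has internal memory and may idle. The proofs use deterministic routes and equal holding costs. We do not know whether polynomial time is possible, or whether the result extends to probabilistic routing.

## 6 Appendix

### 6.1 Elementary bounds

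Let $V_t(x)$ be the least expected cost over epochs $t,\dots,T-1$ starting from $x$. Thus $V_T=0$ and $c_T=V_0(0)/T$. Let $e_j$ be the $j$th unit vector. If $j$ ends a route, we call $j^+$ the *exit* and put $e_{j^+}=0$.

**Lemma 1.** *If all loads are at most $1-\delta$, then:*

*(a) $V_t(x)\le V_t(x+e_{j^+})\le V_t(x+e_j)\le V_t(x)+T$, and $V_{t+1}\le V_t$;*

*(b) $c_T\le\eta^*\le J/\delta$;*

*(c) $\eta^*\ge\sum_l\rho_l$.*

*Proof.* (a) Encode an initial state by setting $A_r=0$ and letting $-u_j$ be the number of jobs in $j$ and the earlier classes of its route. The counts for $x$, $x+e_{j^+}$ and $x+e_j$ are in nonincreasing order, and the first and last differ by at most one. A policy is a function of past ticks and arrivals, so the same policy can be used from all three states. Recursion (2.1) preserves the order and the bound on the difference. This proves the first claim. The second holds because costs are nonnegative.

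(b) By (a), every block of $T$ epochs has expected cost at least $V_0(0)$ under any policy. Hence $c_T\le\eta^*$. Now let station $l$ always select class $j$ with probability $\lambda_{r(j)}/(\mu_j\rho_l)$. This gives a Jackson network in which class $j$ has stationary mean $\rho_{s(j)}/(1-\rho_{s(j)})\le1/\delta$.

(c) If $\eta(\pi)<\infty$, then $\mathbb E|x(t_i)|$ is bounded along some sequence $t_i\to\infty$. Hence $\mathbb Eu_j(t_i)/t_i\to\lambda_{r(j)}/\nu$. A completion requires $x_j\ge1$ and then has probability at most $\mu_j/\nu$. So the expected fraction of epochs before $t_i$ with $x_j\ge1$ is at least $\lambda_{r(j)}/\mu_j-o(1)$. Sum over $j$. □

### 6.2 Proof of Theorem 2

Interpolate the logarithms of the rates linearly. Each load is convex along this path, so the hypotheses hold all along it. We bound the derivative of $c_T$ at a fixed point of the path. The idea is to compare the marginal cost of arrivals with the marginal value of service, and to use the spare capacity $\delta$ to close the resulting inequality.

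**Step 1: the derivative.** Fix a deterministic Markov policy that attains the minimum in the Bellman equation at every $(t,x)$ and never selects an empty class. Let $X_t$ be its trajectory from $X_0=0$, and let $P_t$ be its transition kernel. If it selects class $i$ at station $l$ at $(t,x)$, put

$$G_lf(x)=\mu_i\,[f(x-e_i+e_{i^+})-f(x)].$$

Put $G_lf(x)=0$ if the station idles. Define

$$D^j_t(x)=\frac{V_t(x+e_j)-V_t(x)}{\nu},\qquad\beta_l=-\frac{G_lV_{t+1}}{\nu}.$$

Lemma 1 gives $0\le D_t^{j^+}\le D_t^j\le T$, and $D_t^{\rm exit}=0$. Also $\beta_l\ge0$, because station $l$ could idle.

Below, $D^j$ means $D^j_{t+1}$, and $\langle\cdot\rangle$ is the expectation at $(t,X_t)$ averaged over $0\le t<T$. With $1(r)$ denoting the first class of route $r$, set

$$W=\sum_r\lambda_r\langle D^{1(r)}\rangle,\qquad W'=\sum_l\langle\beta_l\rangle.$$

The Bellman equation reads $V_t=|x|+V_{t+1}+\sum_r\lambda_rD^{1(r)}-\sum_l\beta_l$. Since $V_t\ge V_{t+1}$,

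$$W'\le W+c_T\le W+J/\delta.\tag{6.1}$$

Along the path, $c_T$ is a minimum of finitely many smooth functions. It is therefore Lipschitz, and where it is differentiable its derivative equals that of any optimal policy. Differentiating the backward recursion of our fixed policy gives the derivative $\langle\dot P_tV_{t+1}\rangle$, whose absolute value is at most $\theta(W+W')$. By (6.1) it remains to bound $W$.

**Step 2: one extra job.** In state $x+e_j$ we may use the selections that are optimal in state $x$. Subtracting the Bellman equation at $x$ gives

$$Q^j_t:=1+\nu\,(P_tD^j_{t+1}-D^j_t)\ge0.$$

The expectations telescope, so $\langle Q^j\rangle=1-\nu D^j_0(0)/T\le1$.

We may also use those selections except at $l=s(j)$, where we serve class $j$. The same subtraction now gives

$$\mu_j(D^j-D^{j^+})\le Q^j_t+\beta_l-G_lD^j.$$

Multiply by $\lambda_{r(j)}/\mu_j$, sum over $j$ and average. The left side telescopes along each route, and we obtain

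$$W\le L+(1-\delta)W'+E,\qquad E=\sum_j\frac{\lambda_{r(j)}}{\mu_j}\big\langle|G_{s(j)}D^j|\big\rangle.\tag{6.2}$$

**Step 3: an entropy estimate.** Let $j'$ be a class after $j$ on the same route, or the exit. Put $Z_t=1+D_t^j-D_t^{j'}$. Then

$$1\le Z_t\le1+T,\qquad Z_T=1,\qquad\nu(P_tZ_{t+1}-Z_t)\ge-Q^{j'}_t.$$

The function $\phi(z)=z\log z-z+1$ is nonnegative and vanishes at $1$. From $\log(y/z)\ge2(1-\sqrt{z/y})$ we get

$$(\sqrt y-\sqrt z)^2\le\phi(y)-\phi(z)-(y-z)\log z.$$

Take $y=Z_{t+1}(X_{t+1})$ and $z=Z_t(X_t)$, take expectations and sum over $t$. Since $Q^{j'}\ge0$ and $\langle Q^{j'}\rangle\le1$,

$$\sum_{t<T}\mathbb E\Big(\sqrt{Z_{t+1}(X_{t+1})}-\sqrt{Z_t(X_t)}\Big)^2\le\frac T\nu\log(1+T).\tag{6.3}$$

Write $Z=Z_{t+1}$. If station $l$ selects $i$, let

$$\Gamma_l=\mu_i\Big(\sqrt{Z(x-e_i+e_{i^+})}-\sqrt{Z(x)}\Big)^2,$$

and let $\Gamma_l=0$ if it idles. Each term of (6.3) is at least the expected conditional variance of $\sqrt{Z(X_{t+1})}$ given $X_t$. A variable taking values $y_i$ with probabilities $p_i$ has variance at least $p_0\sum_ip_i(y_i-y_0)^2$. Taking for outcome $0$ the event that nothing happens, which has probability at least $1/2$, we obtain

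$$\sum_l\langle\Gamma_l\rangle\le2\log(1+T).\tag{6.4}$$

Also, for every $0<\zeta\le1$,

$$|G_lZ|\le2\sqrt{Z\Gamma_l}+\Gamma_l\le\zeta Z+2\Gamma_l/\zeta.\tag{6.5}$$

**Step 4: dyadic decomposition.** Number the classes of a route backwards, giving the exit the number $0$. A *$q$-block* is an interval $(a,a+2^q]$ of these numbers with $a$ divisible by $2^{q+1}$. Associate with it the function $Z=1+D^{(a+2^q)}-D^{(a)}$, to which Step 3 applies.

The binary expansion of the number of $j$ expresses $D^j$ as a sum of terms $Z-1$, with at most one $q$-block for each $q$. Each $q$-block is used by at most $2^q$ classes, and $q$ takes at most $\bar q=\lfloor\log_2J\rfloor+1$ values.

Apply (6.5) to each $q$-block with $\zeta=\zeta_02^{-q}$, where $\zeta_0=\delta/(2\kappa\bar q)$. The weights $\lambda_r/\mu_j$ are at most $\kappa\lambda_r$, and they sum to at most one at each station. By (6.4), a $q$-block of route $r$ contributes to $E$ at most

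$$\kappa\zeta_0\lambda_r\langle Z\rangle+4\cdot2^q\log(1+T)/\zeta_0.$$

For fixed $q$ the blocks are disjoint. Summing over them and over routes therefore gives $\sum\lambda_r\langle Z\rangle\le J+W$ and $\sum2^q\le J$. Summing over $q$ yields

$$E\le\frac\delta2(J+W)+\frac{8\kappa\bar q^{\,2}J\log(1+T)}{\delta}.$$

Insert this and (6.1) in (6.2). As $L\le J$,

$$\frac\delta2\,W\le2J+\frac J\delta+\frac{8\kappa\bar q^{\,2}J\log(1+T)}{\delta}.$$

Together with Step 1 this proves the theorem. □

### 6.3 From one trajectory to a reliable rule

From now on the hypotheses of Theorem 1 hold. Put $\omega=1+\gamma$. The *slow network* has rates $(\omega\lambda,\mu/\omega)$, and $\mathbb P'$, $\mathbb E'$ refer to it. Its rates lie in $[1/(2B),1/2]$ and its loads are at most $1-1/(2B)$.

**Lemma 2.** *Fix any policy for the slow network. Every leaf that is not reliable satisfies*

$$\mathbb P'(F\ge M)\le T^6\omega^{-M}.$$

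*Proof.* A *history* $\tau$ up to time $t$ lists, for each of the transitions $a+1,\dots,t$, the class in $I$ that ticked, or $\varnothing$ if none did. The margin $F$ is defined for every history up to time $b$. Replacing one $\varnothing$ by a tick raises each virtual count, and hence $F$, by zero or one.

Set $U_b=\omega^F$ and

$$U_t(\tau)=\max\Big\{U_{t+1}(\tau\varnothing)+\sum_{j\text{ selected}}\frac{\mu_j}{\omega\nu}\big[U_{t+1}(\tau j)-U_{t+1}(\tau\varnothing)\big]\Big\},$$

where the maximum is over selections at the stations of $I$. Under any policy for the slow network, $U_t$ is a supermartingale. Hence $\mathbb E'\omega^F\le U_a$.

For each selection, the expression in braces is an average with weights that do not depend on $\tau$. By backward induction, replacing one $\varnothing$ by a tick multiplies $U_t$ by a factor in $[1,\omega]$.

Now use the maximizing selections in the original network. Write

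$$z_j=\frac{U_{t+1}(\tau j)}{U_{t+1}(\tau\varnothing)}\in[1,\omega],\qquad z=\sum_{j\text{ selected}}\frac{\mu_j}{\omega\nu}(z_j-1).$$

Then $U_t(\tau)=(1+z)\,U_{t+1}(\tau\varnothing)$, and

$$\mathbb E\Big[\frac1{U_{t+1}}\,\Big|\,\tau\Big]=\frac{1-\sum_{j\text{ selected}}\frac{\mu_j}{\nu}\frac{z_j-1}{z_j}}{U_{t+1}(\tau\varnothing)}\le\frac{1-z}{U_{t+1}(\tau\varnothing)}\le\frac1{U_t(\tau)}.$$

So this rule has $\mathbb P(F<0)\le\mathbb E\,\omega^{-F}\le1/U_a$. If the leaf is not reliable, then $U_a<T^6$. Markov's inequality completes the proof. □

### 6.4 Proof of Proposition 1

We extract a plan from a single trajectory of the slow network. We lower its counts by a small amount that jumps at every cut, which leaves room for a coarse label on the cut.

**Step 1: choosing the trajectory.** Run an optimal policy for horizon $T$ in the slow network. Its cost $c'=c_T(\omega\lambda,\mu/\omega)$ is at most $2B^2L$ by Lemma 1. Consider the events:

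- (E1) $|A_r(t)-\alpha_rt|\le d$ for all $r$ and all $t\le T$;
- (E2) each class ticks at most $K$ times in each window $(iK\nu,(i+1)K\nu]$, $0\le i<H/K$;
- (E3) every leaf with $F\ge M$ is reliable.

Each fails with probability at most $1/L$. For (E1), Bernstein's inequality [6] gives the bound $2BT\exp(-d^2/(2H))$, and (3.1) applies. For (E2), a tick has conditional probability at most $1/(4\nu)$, so Chernoff's bound gives $JH(e/4)^K$. For (E3), combine Lemma 2 with (3.2) and $M\log\omega\ge B^{41}\Lambda^5/2$.

Fix a trajectory that satisfies all three events and has average cost at most $c'/(1-3/L)\le3B^2L$. Some $S\in[(1-B^{-5})T,T)$ has $|x(S)|\le3B^7L$. For this $S$,

$$\frac1S\sum_{t<S}|x(t)|\le c'+O(L/B^3).\tag{6.6}$$

The rest of the proof is deterministic.

**Step 2: slabs and groups.** The *levels* are $k=K,2K,4K,\dots,H$, and there are $O(\Lambda)$ of them. The *slabs* of level $k$ are the intervals $[qk\nu,(q+1)k\nu)$ with $0\le q<H/k$. By (E2), each $u_j$ grows by at most $k$ between the endpoints of such a slab. In particular $0\le u_j\le H$.

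Let $\sigma_p=1$ if pass $p$ has increasing stations, and $\sigma_p=-1$ otherwise. Let $j_p(l)$ be the last class of $p$ located at or before station $l$ in its direction of travel, or the first class of $p$ if there is none. Define

$$Y(l,t)=l-\sum_p\sigma_p\,u_{j_p(l)}(t).$$

Differences of $Y$ count both stations and jobs. Each term $-\sigma_pu_{j_p(l)}(t)$ is nondecreasing in $l$. So for $l\le l'$, and classes $j,j'$ of one pass located in $[l,l']$,

$$Y(l',t)-Y(l,t)\ge l'-l+|u_j(t)-u_{j'}(t)|.\tag{6.7}$$

The same bound without the last term holds for all $l\le l'$. Moreover $|Y|\le2BH$, and $Y(l,\cdot)$ changes by at most $Bk$ over the closure of a level-$k$ slab.

For slab $q$ of level $k$, the *groups* are the sets of stations with a common value of $\lfloor Y(l,qk\nu)/k\rfloor$. Each group is an interval of at most $k$ stations.

**Step 3: lowering the counts.** Let class $j$ belong to pass $p$, and let $i(p)\in\{1,\dots,B\}$ be the position of $p$ in its route. For $t$ in slab $q$ of level $k$, put

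$$z_k(j,t)=\sigma_p\Big\lfloor\frac{Y(s(j),qk\nu)}k\Big\rfloor+(B+1)q,$$

and for $0\le t<T$ put

$$h(j,t)=4d\,i(p)+w\sum_kk\,z_k(j,t).$$

Since $|kz_k|\le4BH$, the last term has absolute value $O(wB\Lambda H)=O(L/B^6)$, which is at most $d$.

The function $z_k$ is nondecreasing along a pass, and it increases when the group changes. When $t$ enters a new level-$k$ slab, $z_k$ increases by an amount between $1$ and $2B+1$. These facts give:

- (H1) $3d\le h\le5Bd$, and $h$ is nondecreasing in time and along each route. It rises by at least $2d$ from one pass to the next.
- (H2) If $j$ and $j^+$ belong to one pass and lie in different level-$k$ groups at time $t$, then $h(j^+,t)\ge h(j,t)+wk$.
- (H3) If $t>0$ starts a level-$k$ slab, then $h(j,t)\ge h(j,t-1)+wk$.
- (H4) Within a level-$k$ slab, $h(j,\cdot)$ grows by $O(wB\Lambda)k$, which is at most $k$.

Put $\tilde u_j(t)=u_j(t)-h(j,t)$ and $\tilde u_j(t-)=u_j(t)-h(j,t-1)$. A task *fits* if, for each segment with first class $i$ and last class $i'$,

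$$\begin{aligned}v^{\rm in}_j&\ge\tilde u_j(a),&f(t)&\ge u_{i^-}(t)-h(i,t),\\ v^{\rm fin}_j&\le\tilde u_j(b-)-M,&g(t)&\le\tilde u_{i'}(t)-M,\end{aligned}$$

for all classes $j$ of the segment and all $a\le t<b$.

A task that fits has $F\ge M$. Indeed, if $v(t)\ge\tilde u(t)$, then (H1) and (2.1) give

$$v_j(t+1)\ge\min\{u_j(t)+\xi_j(t+1),\,u_{j^-}(t)\}-h(j,t)=\tilde u_j((t+1)-).$$

For $t+1<b$ this is at least $\tilde u_j(t+1)$, so the claim follows by induction. By (E3), every leaf that fits is reliable.

**Step 4: rounding.** Let $\psi$ be an integer sequence with total variation at most $V$, and let $\Delta$ be a positive multiple of four. There is an integer sequence $\chi$ with at most $1+4V/\Delta$ constant runs such that

$$\psi-\Delta\le\chi\le\psi-\Delta/2.\tag{6.8}$$

To construct it, start a new run whenever $\psi$ differs by more than $\Delta/4$ from its value at the start of the current run. On each run, let $\chi$ be the starting value minus $3\Delta/4$.

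In every use below, $\psi$ takes values in $[-5Bd,H]$ and $2M\le\Delta\le2d$. Hence $\chi$ takes values in $[-H,H]$ and $\chi\le\psi-M$.

**Step 5: certification.** We prove the following claim by induction on the level $k$.

*A task that fits is certified if $[a,b)$ is a level-$k$ slab and, during this slab, $I$ lies within one group of each level above $k$.*

Split $I$ at the boundaries between level-$k$ groups, one boundary at a time. Suppose a split separates classes $j$ and $j^+$ of a segment. By (H4), $\tilde u_j$ has variation at most $2k$ on $[a,b)$. Apply (6.8) to it with $\Delta=wk$. The result $\chi$ has at most $1+8/w\le n$ runs, so it is a label. By (H2),

$$u_j(t)-h(j^+,t)\le\chi(t)\le\tilde u_j(t)-M,$$

so both new tasks fit. We end with fitting tasks whose stations lie within one level-$k$ group. If $k=K$, they are leaves, hence reliable, and the claim holds.

If $k>K$, take one of these tasks, with stations $[l,l']$, and split it at the midpoint $c$ of $[a,b]$. For all $t\in[a,b]$ we have

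$$Y(l',t)-Y(l,t)\le(2B+1)k.$$

By (6.7), the monotone sequence $j\mapsto u_j(c)$ varies by at most $(2B+1)k$ along a segment. The sequence $j\mapsto h(j,c-1)$ is also monotone. Its terms of level $k$ and above are constant on the segment, and each term of a level $k'<k$ varies by at most $w((2B+1)k+k')$. These contributions total at most $k$.

So $j\mapsto\tilde u_j(c-)$ has variation at most $3Bk$. Apply (6.8) with $\Delta=wk/2$. The result has at most $1+24B/w\le n$ runs. By (H3) at level $k/2$,

$$\tilde u_j(c)\le\chi_j\le\tilde u_j(c-)-M.$$

Both halves therefore fit, and they are certified by the induction hypothesis. This proves the claim.

**Step 6: the plan.** Take all stations and the interval $[0,T]$, with initial labels $0$ and final labels $-H$.

For each pass, apply (6.8) with $\Delta=2d$ to $\tilde u_j$, where $j$ is its last class. The variation is at most $2H$, so the result has at most $1+4H/d\le n$ runs. Use it as the demand of this pass and as the supply of the next pass of the route, if there is one. For the first pass of route $r$ use the supply $f_r(t)=d\lfloor\alpha_rt/d\rfloor$, which is also a label.

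By (H1) and (E1), this task fits. By Step 5 with $k=H$, it is certified. Conditions (P1) and (P2) hold by construction. By (E1), (H1) and (6.8), $y_r(t)$ exceeds the number of jobs on route $r$ at time $t$ by at most $3d+5Bd$. Thus (P3) follows from $|x(S)|\le3B^7L$. Since $B^2d=O(L/B^3)$, (6.6) shows that the value is at most $c'+O(L/B^3)$. □

### 6.5 Proof of Proposition 2

Measure time and arrivals from the start of a period. Call the period *good* if the virtual counts of the plan's task satisfy all its demands at times $0,\dots,S$, and

$$A_r(t)-A_r(t')\le\lambda_r(t-t')/\nu+d\qquad\text{for all }r\text{ and }0\le t'\le t\le S.\tag{6.9}$$

Given the past, the first condition fails with probability at most $T^{-4}$, because the task is certified. The same holds for the second by Bernstein's inequality and (3.1). So a period is bad with conditional probability at most $p=2T^{-4}$.

Fix a route and drop its index. Let $N(t)$ be the number of jobs on it, and consider a good period. For $t\le S$ put

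$$o=\min\Big\{-N(0),\ \min_{t'\le t}\big(A(t')-\alpha t'\big)\Big\}.$$

The real counts satisfy $u_j(0)\ge o$. By (P2), $A\ge o+f$ on $[0,t]$. Monotonicity of (2.1) gives $u_j\ge o+v_j$ on $[0,t]$ for the classes of the first pass. Its demand is satisfied, so by (P1) the same argument applies to each later pass. At time $t$ the last count of the route is therefore at least $o+g(t)$. With (6.9), this gives

$$N(t)\le A(t)-o-g(t)\le y(t)+d+\big(N(0)-\gamma\lambda t/\nu\big)^+.\tag{6.10}$$

Put $\bar N=2B^8L$. By (P3), $y(S)+d\le\bar N$. Also $\gamma\lambda S/\nu\ge B^{22}L/2\ge\bar N+1$.

Let $E_i$ be the value of $(N(0)-\bar N)^+$ in period $i$. By (6.10), $E_{i+1}\le(E_i-1)^+$ after a good period. After a bad period, $E_{i+1}\le E_i+T$. Hence $E_i$ is stochastically dominated by a random walk started and reflected at zero, whose steps $X$ equal $T$ with probability $p$ and $-1$ otherwise. Kingman's bound [15] says that such a walk with $\mathbb EX<0$ has mean at most $\mathbb EX^2/(2|\mathbb EX|)$ at all times. Thus $\mathbb EE_i\le2$.

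In a bad period, $N(t)\le\bar N+E_i+T$. Combining the two cases, in every period

$$\mathbb EN(t)\le y(t)+d+(\bar N-\gamma\lambda t/\nu)^++3.$$

The average of the third term over $0\le t<S$ is at most

$$\frac{2\bar N^2\nu}{\gamma\lambda S}\le\frac{4\bar N^2}{\gamma\lambda H}\le\frac{16L}{B^6}.$$

Summing over at most $B$ routes proves the proposition. □

### 6.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Theorem 2 with $\kappa=2B$, $\delta=1/(2B)$ and $\theta=\gamma$. With Lemma 1(b), it gives

$$c_T(\omega\lambda,\mu/\omega)\le c_T(\lambda,\mu)+O(\gamma B^4\Lambda^3L)\le\eta^*+O(L/B^3).$$

Propositions 1 and 2 now give

$$\eta^*\le\eta(\hat\pi)\le\hat\eta+O(L/B^3)\le\eta^*+O(L/B^3).$$

By Lemma 1(c), $\eta^*\ge4L/B$. The relative errors are therefore $O(B^{-2})$, which is at most $1/B$. The locality statement holds because at each epoch every station belongs to exactly one leaf of the plan.

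A leaf has at most $BK$ classes, and its virtual counts stay in $[-H,H]$. Its backward induction has at most $(2H+1)^{BK}$ states, $(B+1)^K$ selections and $T$ stages. It takes

$$\exp(O(BK\Lambda))=\exp(O(B^{86}\Lambda^{13}))$$

operations. By (3.2), the same bound covers all leaves, splits and plans. For rational rates, all numbers involved have bit length polynomial in the input length. □

*Proof of Corollary 1.* Apply Proposition 1 to the estimated network and Theorem 2 with $\theta=2\gamma$. The computed plan has value at most $\eta^*+O(L/B^3)$, where $\eta^*$ is the true optimum.

Run the plan in the true network as follows. When no job arrives or moves, declare at most one fictitious tick, choosing each selected empty class $j$ with probability $2\hat\mu_j/\nu$. Every selected class then ticks with conditional probability at least $\hat\mu_j/\nu$.

The optimal success probability of a leaf is nondecreasing in its virtual counts. Under larger tick probabilities it is therefore a submartingale along the computed rule, so each leaf is still met with probability at least $1-T^{-6}$. Also, (6.9) holds with $\hat\lambda$ in place of $\lambda$ with at least the same probability. The proof of Proposition 2 now applies unchanged.

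Finally, the numbers of epochs of service received by successive class $j$ jobs are independent geometric variables with mean $\nu/\mu_j$, under any policy that serves them in order and to completion. Interarrival times are geometric with mean $\nu/\lambda_r$. By Chernoff's bound, $O(\gamma^{-2}\log(2J/\beta))$ samples of each give all rates to relative error $\gamma/10$ with probability $1-\beta$. Multiplying the arrival estimates by $1+\gamma/2$ and dividing the service estimates by the same factor gives (3.3). □
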